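\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Elp}{\mathcal{E}_{\mathrm{lp}}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm{c}}}
\newcommand{\pc}{p_{\mathrm{c}}}

\title{\Large Sharp Error Bounds for the Entropic Computation of\\ Robust Option Prices over Many Time Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

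\begin{abstract}
Robust price bounds for path-dependent options can be computed by entropic regularisation of a martingale optimal transport problem on a grid. We determine, up to constants depending on the marginals, the worst-case error of this method over Lipschitz payoffs. The setting is one asset, $T$ time steps, a uniform grid of mesh $1/n$, regularisation parameter $\eps$, and a fixed irreducible pair of finitely supported initial and terminal marginals. As $T,n\to\infty$, the error relative to the unregularised problem vanishes if and only if $\eps\min\{T,n^2\}\log(e+T/n^2)\to0$. In the window $\eps n^2\to0$, $\eps n^2\log(T/n^2)\to\infty$, and only there, the method instead converges uniformly to the bounds for \emph{continuous} martingales, such as those given by the Perkins and Root embeddings. With the best choice of $n$ and $\eps$, the worst-case error relative to these bounds is of exact order $\sqrt{\log\log T/\log T}$.
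\end{abstract}

\section{Introduction}\label{sec:intro}

Quoted option prices do not single out one pricing model, and so they determine an interval of fair prices for an exotic claim. The purpose of this article is to find out how accurately the endpoints of this interval are computed by entropic regularisation when the number of time steps is large.

Suppose that the market fixes the laws $\mu$ and $\nu$ of an asset at the start and at the maturity of a contract with payoff $\phi$. Following Hobson \cite{Hobson98}, the robust lower price is
\begin{equation}\label{eq:mot}
 \inf\big\{\E[\phi(S)] : S=(S_0,\dots,S_T)\text{ is a martingale},\ S_0\sim\mu,\ S_T\sim\nu\big\}.
\end{equation}
This is a martingale optimal transport (MOT) problem; see Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP} and Galichon, Henry-Labord\`ere and Touzi \cite{GHT}. Its counterpart for continuous martingales is often solved by a Skorokhod embedding. The embedding of Perkins \cite{Perkins} minimises the running maximum, and that of Root \cite{Root} minimises convex functions of the quadratic variation; see Hobson \cite{Hobson11} and Cox and Wang \cite{CoxWang}. It is well known that such bounds may fail when jumps are allowed \cite{Hobson11,HobsonKlimmek}.

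On a grid, problem \eqref{eq:mot} becomes a linear programme; see Guo and Ob{\l}\'oj \cite{GuoObloj}. Entropic regularisation, popularised in optimal transport by Cuturi \cite{Cuturi}, was applied to one-step MOT by De March \cite{DeMarch}. Engstr\"om, K\"allblad and Karlsson \cite{EKK} made it practical for large $T$ by exploiting a sequential structure in the payoff. They show that, for a fixed grid and fixed $T$, the regularised problem converges to the linear programme as the regularisation parameter $\eps$ vanishes \cite[Proposition 4.1]{EKK}. They also suggest that the Perkins and Root solutions can be approximated by taking $T$ large \cite[Remark 5.5]{EKK}. This raises two questions. How small must $\eps$ be when the time and space grids are refined? And can the method reach the bounds for continuous martingales, although it allows jumps?

The available error estimates do not answer these questions. For a general linear programme the error is at most $\eps$ times the oscillation of the entropy on the feasible set, see Weed \cite{Weed}; counting paths on a grid of mesh $1/n$ then gives $O(\eps T\log n)$. For a fixed programme the error is eventually exponentially small \cite{CSM,Weed}, with constants that depend on the programme. Rates of order $\eps\log(1/\eps)$ are known for the regularised value of classical transport problems with a fixed number of marginals; see Carlier, Pegon and Tamanini \cite{CPT} and Eckstein and Nutz \cite{EcksteinNutz}. The recent rates in \cite{BLS,KRW} concern the convergence of the iterations for a fixed regularised MOT problem.

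Closest to our setting are the scaling limits of Benamou et al.\ \cite{BCHLV,BCL}. They take $\eps=1/T$ on a continuous state space and obtain a transport problem penalised by the specific relative entropy; in \cite{BCHLV}, jumps are excluded by an additional moment constraint. The entropy of lattice martingales also appears in a problem of Aldous \cite{Aldous}, studied in continuous time by Backhoff-Veraguas and Beiglb\"ock \cite{BB}, and in the trinomial limits of Avellaneda et al.\ \cite{AFHS} and Backhoff and Zhang \cite{BZ}.

We answer both questions, with matching upper and lower bounds, for a fixed irreducible pair of finitely supported marginals and a uniform grid. Errors are measured in the worst case over Lipschitz payoffs. For $T$ and $n$ large enough, the error relative to the linear programme is of order
\[
 \eps T\log\Big(e+\min\Big\{\frac{n^2}{T},\frac1{\eps T}\Big\}\Big)\quad\text{if }T\le n^2,
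 \qquad
 \eps n^2\log\Big(e+\frac{T}{n^2}\Big)\quad\text{if }T>n^2,
\]
and the error relative to the continuous-path bound is of order
\[
 \frac1n+\eps n^2\log\Big(e+\frac{1}{\eps n^2}\Big)+\frac{1}{\eps n^2\log(e+T/n^2)}.
\]
All three expressions are to be capped at one. The lower bounds hold for every such pair of marginals, and they are witnessed by payoffs of the structured form used in \cite{EKK}.

The last expression can be small, although the linear programme itself may stay away from the Perkins and Root bounds for every $T$. The reason is that the entropy suppresses jumps. A unit of variance pays for $n^2$ moves between neighbouring grid points, and each of them can be placed in about $T/n^2$ time slots. A long jump forfeits nearly all of this entropy. The regularisation therefore charges about $\eps n^2\log(T/n^2)$ per unit of jump variance, while its effect on the choice among continuous models is of the smaller order $\eps n^2$. The suggestion of \cite{EKK} is thus valid in a specific window of parameters. The window opens very slowly, however: a worst-case accuracy of $\delta$ requires $\log T$ to be at least of order $\delta^{-2}\log(1/\delta)$.

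We proceed as follows. Section \ref{sec:setting} contains the setting, some examples and two entropy estimates. Section \ref{sec:lp} treats the error relative to the linear programme. Section \ref{sec:cont} treats the error relative to the continuous-path problem, and shows that an explicit penalty on jumps restores a polynomial rate. The proofs of the lemmas are collected in the appendix.

\subsection*{Notation and conventions}

We write $H$ for the Shannon entropy, $\Delta S_t=S_t-S_{t-1}$ for increments and $[S]$ for the total quadratic variation of a process. The potential of a probability measure $\pi$ is $u_\pi(x)=\int|y-x|\,\pi(\mathrm dy)$. By Strassen's theorem \cite{Strassen}, two compactly supported laws $\pi,\pi'$ admit a martingale coupling if and only if $u_\pi\le u_{\pi'}$. The letters $c$ and $C$ denote positive constants which depend only on $\mu$ and $\nu$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout,
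\[
 \tau=T-1,\qquad \kappa=T/n^2,\qquad L=\log(e+\kappa),\qquad \alpha=\eps n^2 .
\]

\section{Problem formulation and background}\label{sec:setting}

We first define the three prices that will be compared. We then give examples and record the entropy estimates used in the sequel.

\subsection{Problem formulation}

Fix probability measures $\mu$ and $\nu$ with the same mean, each supported on finitely many rational points of $[0,1]$. We assume throughout that the pair is irreducible \cite{BJ} with domain $(0,1)$: the measure $\mu$ is concentrated on $(0,1)$, and $u_\mu<u_\nu$ there. Since the potentials are piecewise linear, there is $c_0\in(0,1]$ such that
\begin{equation}\label{eq:slack}
 u_\nu(x)-u_\mu(x)\ge c_0\min\{x,1-x\},\qquad x\in[0,1].
\end{equation}
Set $V=\int x^2\,(\nu-\mu)(\mathrm dx)\in(0,1/4]$. We always take $T\ge2$, and we only consider integers $n$ for which the grid $G_n=\{0,1/n,\dots,1\}$ contains the supports of $\mu$ and $\nu$.

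Let $\mathbb D$ be the space of c\`adl\`ag paths $x:[0,1]\to[0,1]$ with the Skorokhod metric
\[
 d(x,y)=\inf_\lambda\max\{\|\lambda-\mathrm{id}\|_\infty,\|x-y\circ\lambda\|_\infty\},
\]
where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$. A payoff is a function of the path and of its quadratic variation. We denote by $\cL$ the class of $\phi:\mathbb D\times[0,\infty)\to\mathbb R$ such that
\[
 |\phi(x,q)-\phi(y,r)|\le d(x,y)+\int_0^1|x_s-y_s|\,\mathrm ds+|q-r|.
\]
A sequence $(S_0,\dots,S_T)$ is identified with the path $s\mapsto S_{\lfloor Ts\rfloor}$, and we abbreviate $\phi(S)=\phi(S,[S])$. As $\cL=-\cL$, it suffices to study lower prices.

Let $\cM$ be the set of $G_n$-valued martingales $(S_0,\dots,S_T)$ with $S_0\sim\mu$ and $S_T\sim\nu$, identified with their laws. It contains a \emph{late transport}, that is, a martingale which moves only in the last step. The regularised problem is
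\begin{equation}\label{eq:reg}
 \min_{S\in\cM}\ \E[\phi(S)]-\eps H(S),\qquad\eps>0.
\end{equation}
Up to an additive constant, this is the problem solved in \cite[Section 4]{EKK} when the given marginals are the first and the last and all intermediate grids equal $G_n$. Indeed, the auxiliary process $X_t=h_t(S_t,S_{t-1},X_{t-1})$ used there is a function of the path and adds no entropy. By strict convexity, \eqref{eq:reg} has a unique minimiser $S^\eps$. We compare the prices
\[
 p_\eps(\phi)=\E[\phi(S^\eps)],\qquad p_0(\phi)=\min_{S\in\cM}\E[\phi(S)],\qquad \pc(\phi)=\inf_M\E[\phi(M)],
\]
where $M$ ranges over the continuous martingales $(M_s)_{s\in[0,1]}$ with $M_0\sim\mu$ and $M_1\sim\nu$. The worst-case errors are
\[
 \Elp(T,n,\eps)=\sup_{\phi\in\cL}\big(p_\eps(\phi)-p_0(\phi)\big),\qquad
 \Ec(T,n,\eps)=\sup_{\phi\in\cL}|p_\eps(\phi)-\pc(\phi)|.
\]
Both are at most $2+2V\le3$. The only property of $S^\eps$ that we use is the comparison
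\begin{equation}\label{eq:compare}
 p_\eps(\phi)\le\E[\phi(S)]+\eps\big(H(S^\eps)-H(S)\big),\qquad S\in\cM.
\end{equation}
We also recall that, by the Burkholder--Davis--Gundy inequality, the quadratic variation of a $[0,1]$-valued martingale is bounded in $L^2$ by an absolute constant.

\begin{remark}
Since $\E[[S]]=V$ on $\cM$, replacing the uniform reference measure by one with Gaussian weights $\exp(-b[S])$ does not change $S^\eps$; cf.\ \cite[Section 2]{BB}. Our results therefore cover these reference measures too.
\end{remark}

\subsection{Financial examples}

The class $\cL$ contains suitable multiples of all Lipschitz functions of the initial and terminal values, the maximum, the minimum, the time average and the quadratic variation. The next example shows that $p_0$ need not approach $\pc$ as the grids are refined.

\begin{example}[Lookback and variance options]\label{ex:gap}
Let $\mu=\delta_{1/2}$ and $\nu=(\delta_0+\delta_1)/2$. For $\phi=\sup_s x_s$ the late transport is optimal, so $p_0(\phi)=3/4$ for all $T$ and $n$. A continuous martingale with these marginals reaches $b\in[1/2,1]$ with probability $1/(2b)$, so $\pc(\phi)=(1+\log2)/2>3/4$. For $\phi=(q-1/4)^+$ the late transport gives $p_0(\phi)=0$. In contrast, $\pc(\phi)=\E[(\zeta-1/4)^+]>0$, where $\zeta$ is the exit time from $(0,1)$ of a Brownian motion started at $1/2$.
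\end{example}

\begin{example}[Test payoffs]\label{ex:test}
For $\eta>0$, let $I(x)=\int_0^1(x_s-x_0)^2\,\mathrm ds$ and
\[
 \phi^\eta_{\rm var}=\tfrac14\min\big\{\eta,\big(q-(x_1-x_{1-})^2\big)^+\big\},\quad
 \phi^\eta_{\rm av}=\tfrac12\min\{\eta,I\},\quad
 \phi_{\rm jump}=-\tfrac12\sup_{0<s\le1}|x_s-x_{s-}|.
\]
These are a capped realised variance without the last step, a capped Asian-type claim, and a short position in the largest price move. All three belong to $\cL$. They are of the form considered in \cite{EKK}, with $X_t$ recording, respectively, a running sum, the pair formed by $S_0$ and a running sum, and a running maximum. Our lower bounds use only these payoffs.
\end{example}

\subsection{The entropy of a path on a grid}

For $v\ge0$, define
\[
 \psi(v)=\tfrac12\big((1+v)\log(1+v)-v\log v\big),\qquad \Psi(v)=\tau\,\psi(vn^2/\tau).
\]
Then $\psi'(v)=\frac12\log(1+1/v)$. Hence $\psi$ is increasing and concave, and $v\psi'(v)$ increases from $0$ to $1/2$. Moreover,
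\begin{equation}\label{eq:psi}
 \psi(v)\le\tfrac12\big(1+\log(1+v)\big),\qquad \psi(v)\le\tfrac v2\big(1+\log(1+1/v)\big).
\end{equation}
For a $G_n$-valued process $S$ we write
\[
 v_t=\E[(\Delta S_t)^2],\qquad r_t=\E\big[(\Delta S_t)^2;\,|\Delta S_t|>1/n\big],\qquad R(S)=\sum_{t=1}^Tr_t .
\]
Thus $R(S)$ is the variance carried by moves that skip a grid point.

\begin{lemma}\label{lem:entropy}
Let $S$ be a $G_n$-valued process, not necessarily a martingale, with $S_0\in\operatorname{supp}\mu$ and $S_T\in\operatorname{supp}\nu$. Then
\begin{equation}\label{eq:ent1}
 H(S)\le C+\sum_{t<T}\psi(16n^2v_t)\le C+\Psi\Big(16\sum_{t<T}v_t\Big).
\end{equation}
If $\mathcal K\subseteq\{1,\dots,T\}$ has $\ell\ge2n^2$ elements, then
\begin{equation}\label{eq:ent2}
 \sum_{t\in\mathcal K}H(\Delta S_t)\le4n^2+n^2\log(\ell/n^2)\sum_{t\in\mathcal K}(v_t-r_t/2).
\end{equation}
\end{lemma}

For $S\in\cM$ we have $\sum_tv_t=V$. Writing $H^*=\max_{S\in\cM}H(S)$, we obtain $H^*\le C+\Psi(4)$ and, if $\kappa\ge2$,
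\begin{equation}\label{eq:ent3}
 H(S)\le n^2\big((V-R(S)/2)\log\kappa+C\big),\qquad S\in\cM.
\end{equation}

\section{Approximation of the linear programming problem}\label{sec:lp}

Our first result describes how far the convergence in \cite[Proposition 4.1]{EKK} is uniform in the grids and in the payoff. Set
\[
 \Lambda=\begin{cases}
 \eps T\log\big(e+\min\{1/\kappa,1/(\eps T)\}\big),&T\le n^2,\\
 \eps n^2L,&T>n^2.
 \end{cases}
\]

\begin{theorem}\label{thm:lp}
Let $\mu$ and $\nu$ be as in Section \ref{sec:setting}. There is $N_0$, depending only on $\mu$ and $\nu$, such that for all $T,n\ge N_0$ and $\eps>0$,
\[
 \Elp(T,n,\eps)\asymp\min\{1,\Lambda\}.
\]
In particular, as $T,n\to\infty$, we have $\Elp\to0$ if and only if $\eps\min\{T,n^2\}L\to0$.
\end{theorem}

The proof rests on the fact that every model is close to one with large entropy.

\begin{lemma}\label{lem:perturb}
There are $\eta_0,c,C>0$ with the following property. If $S\in\cM$, $0<\eta\le\eta_0$ and $n\eta^2\ge C$, then there is $S'\in\cM$ such that $H(S')\ge\Psi(c\eta^4)$ and $|\E[\phi(S')]-\E[\phi(S)]|\le C\sqrt\eta$ for all $\phi\in\cL$.
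\end{lemma}

Taking $\eta=\eta_0$ gives a constant $v_*\in(0,1]$ such that, for $n$ large enough,
\begin{equation}\label{eq:Hstar}
 H^*\ge\Psi(v_*).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
\emph{Upper bound.} Fix $\phi\in\cL$ and let $S$ attain $p_0(\phi)$. By \eqref{eq:compare} and \eqref{eq:psi},
\begin{equation}\label{eq:crude}
 p_\eps(\phi)-p_0(\phi)\le\eps\big(C+\Psi(4)\big)\le
 \begin{cases}C\eps T\log(e+1/\kappa),&T\le n^2,\\ C\eps n^2L,&T>n^2.\end{cases}
\end{equation}
This settles the case $T>n^2$. Let $T\le n^2$ and put $a=\eps T$. Since $\Lambda\ge a$ and $\Elp\le3$, we may assume that $a$ is smaller than any given constant. If $1/\kappa\le a^{-10}$, the right-hand side of \eqref{eq:crude} is at most $C\Lambda$. Otherwise $n\ge a^{-5}$, so Lemma \ref{lem:perturb} applies with $\eta=a^2$. Using $S'$ in \eqref{eq:compare}, together with $v\psi'(v)\le1/2$, we get
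\[
 p_\eps(\phi)-p_0(\phi)\le Ca+\eps\big(C+\Psi(4)-\Psi(ca^8)\big)\le Ca\log(e+1/a)=C\Lambda.
\]

\emph{Lower bound.} Let $\eta=c_1\min\{1,\Lambda\}$, where $c_1\le v_*/32$ will be fixed shortly, and put
\[
 D=\Psi(v_*)-\Psi(16\eta)=\frac{n^2}{2}\int_{16\eta}^{v_*}\log\Big(1+\frac{\tau}{n^2v}\Big)\,\mathrm dv .
\]
If $T>n^2$, then $D\ge cn^2L$. If $T\le n^2$, the inequality $\log(1+z)\ge z/(1+z)$ gives
\[
 D\ge\frac\tau2\log\frac{v_*+\tau/n^2}{16\eta+\tau/n^2}
 \ge\frac\tau2\log\Big(1+\frac{v_*}{34}\min\Big\{\frac1\eta,\frac1\kappa\Big\}\Big)
 \ge cT\log\Big(e+\min\Big\{\frac1\eta,\frac1\kappa\Big\}\Big),
\]
and here $\eta\le\min\{1,\Lambda\}\le C\sqrt{\eps T}$. In both cases, therefore,
\[
 D\ge c\min\{T,n^2\}\qquad\text{and}\qquad\eps D\ge c\Lambda,
\]
with $c$ independent of $c_1$. We fix $c_1$ so small that $\eta\le\eps D$.

Now take $\phi=\phi^\eta_{\rm var}$. The late transport shows that $p_0(\phi)=0$. Let $Y=\sum_{t<T}(\Delta S^\eps_t)^2$ and $p=\P(Y\ge\eta)$. As $\Psi$ is increasing and concave and $16\eta\le v_*/2$, we have
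\[
 \Psi(y)\le\Psi(16\eta)+D(1+2y/v_*),\qquad y\ge0.
\]
Apply \eqref{eq:ent1} to $S^\eps$ conditioned on $\{Y<\eta\}$ and on $\{Y\ge\eta\}$. Since $\E[Y^2]\le C$, this yields
\[
 H(S^\eps)\le C+\Psi(16\eta)+D\Big(p+\frac{32}{v_*}\E[Y;Y\ge\eta]\Big)\le C+\Psi(16\eta)+CD\sqrt p .
\]
On the other hand, \eqref{eq:compare} with a maximiser of the entropy gives $\eps(H^*-H(S^\eps))\le\eta/4\le\eps D/4$. By \eqref{eq:Hstar} it follows that $D-C-CD\sqrt p\le D/4$. For $N_0$ large, the additive constant is at most $D/4$, and hence $p\ge c$. Thus $p_\eps(\phi)\ge p\eta/4\ge c\min\{1,\Lambda\}$.

The last assertion follows because $\eps T\le\Lambda\le\eps T\log(e+1/(\eps T))$ and $L\asymp1$ when $T\le n^2$.
\end{proof}

\section{Approximation of the continuous-path problem}\label{sec:cont}

Above the threshold of Theorem \ref{thm:lp}, the method no longer approximates the linear programme uniformly. We now show that in part of this range it approximates the problem for continuous martingales.

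\subsection{The sharp error bound}

Set
\[
 \Gamma=\frac1n+\alpha\log\Big(e+\frac1\alpha\Big)+\frac1{\alpha L}.
\]

\begin{theorem}\label{thm:cont}
Let $\mu$ and $\nu$ be as in Section \ref{sec:setting}. For all $T$, $n$ and $\eps>0$,
\[
 \Ec(T,n,\eps)\asymp\min\{1,\Gamma\}.
\]
\end{theorem}

We need two lemmas, which pass from grid martingales to continuous martingales and back. The constants in both are absolute.

\begin{lemma}\label{lem:interpolate}
Every $S\in\cM$ can be coupled with a continuous martingale $M$ such that $M_0=S_0$, $M_1=S_T$ and
\[
 \E|\phi(M)-\phi(S)|\le C\big(1/n+\sqrt{R(S)}\big),\qquad\phi\in\cL.
\]
\end{lemma}

\begin{lemma}\label{lem:walk}
Let $M$ be a continuous martingale with $M_0,M_1\in G_n$, and put $v=\E[(M_1-M_0)^2]$. Let $\eta\in(0,1]$ satisfy $\eta\kappa\ge4$. Then there is a $G_n$-valued martingale $S$ with $S_0=M_0$ and $S_T=M_1$ such that
\[
 H(S)\ge n^2\big(v\log(\eta\kappa)-C\big),\qquad R(S)\le \frac{C}{\eta\kappa},
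\]
and $\E|\phi(S)-\phi(M)|\le C\big(\sqrt\eta+1/n+(\eta\kappa)^{-1/2}\big)$ for all $\phi\in\cL$.
\end{lemma}

The point is that, for $v=V$, the coefficient of $\log\kappa$ in Lemma \ref{lem:walk} is exactly the one in \eqref{eq:ent3} with $R(S)=0$.

\begin{proof}[Proof of Theorem \ref{thm:cont}]
\emph{Upper bound.} We may assume that $\Gamma$ is smaller than any given constant. Then $\alpha$ is small, $\alpha L\ge1$ and $L$ is large, so that $\kappa\ge L^4$ and $\log\kappa\ge L/2$. Fix $\phi\in\cL$, and write $R=R(S^\eps)$ and $\beta=1/n+\alpha\log(e+1/\alpha)$.

Let $M$ be admissible for $\pc$. We apply Lemma \ref{lem:walk} with $\eta=\alpha^2$, for which $\eta\kappa\ge\alpha^{-2}$. Insert the resulting $S$ into \eqref{eq:compare} and bound $H(S^\eps)$ by \eqref{eq:ent3}. The terms $\alpha V\log\kappa$ cancel, and taking the infimum over $M$ gives
\[
 p_\eps(\phi)+\tfrac14\alpha LR\le\pc(\phi)+C\beta .
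\]
By Lemma \ref{lem:interpolate}, also $\pc(\phi)\le p_\eps(\phi)+C(1/n+\sqrt R)$. Adding the two inequalities yields $\alpha LR\le C(\beta+\sqrt R)$. So either $\sqrt R\le\beta$ or $\sqrt R\le C/(\alpha L)$, and in both cases
\begin{equation}\label{eq:R}
 \sqrt{R(S^\eps)}\le C\Gamma .
\end{equation}
The same two inequalities now give $|p_\eps(\phi)-\pc(\phi)|\le C\Gamma$.

\emph{Lower bound.} Clearly $\pc(\phi_{\rm jump})=0$. Also $\pc(\phi^\eta_{\rm av})=0$, since a continuous martingale may stay constant until arbitrarily close to time one. The largest move of any $S\in\cM$ is at least $|S_T-S_0|/\min\{n,T\}$, and $\E|S_T-S_0|\ge V$. The payoff $\phi_{\rm jump}$ therefore shows that
\begin{equation}\label{eq:low0}
 \Ec\ge\frac{V}{2\min\{n,T\}}.
\end{equation}
In particular, we may assume that $n$ and $T$ exceed any given constant. Below, $\kappa_0\ge8$ is a large constant.

\emph{Step 1: the cost of allowing jumps.} Let $\kappa\ge\kappa_0$. Adding an independent symmetric step $\pm s$ to $S_0\sim\mu$ raises the potential by at most $s$, and only within distance $s$ of $\operatorname{supp}\mu$. By \eqref{eq:slack}, there is a constant $s_0>0$ such that the new potential is at most $u_\nu$ whenever $s\le s_0$. The new law is then joined to $\nu$ by a continuous martingale, for instance a time-changed Skorokhod embedding.

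For $s\in G_n\cap[0,s_0]$, we use $\pm s$ as the first step and apply Lemma \ref{lem:walk}, with $\eta=1$, to the remaining $T-1$ steps. This gives $S\in\cM$ with $\phi_{\rm jump}(S)\le-s/2$ and $H(S)\ge n^2((V-s^2)\log\kappa-C)$. The case $s=0$ shows that
\begin{equation}\label{eq:Hstar2}
 H^*\ge n^2(V\log\kappa-C).
\end{equation}
For general $s$, \eqref{eq:compare} and \eqref{eq:ent3} give $p_\eps(\phi_{\rm jump})\le-s/2+\alpha Ls^2+C\alpha$. Let $s$ be the largest grid point not exceeding $\min\{s_0,1/(4\alpha L)\}$. We obtain
\begin{equation}\label{eq:low1}
 \Ec\ge c\min\Big\{1,\frac1{\alpha L}\Big\}-C\Big(\alpha+\frac1n\Big),
\end{equation}
with constants that do not depend on $\kappa_0$.

\emph{Step 2: the cost of suppressing jumps.} Let $\kappa\ge\kappa_0$ and $\alpha\ge1/L$. Take $\phi=\phi^\eta_{\rm av}$ with
\[
 \eta=c_2\min\{1,\alpha\log(e+1/\alpha)\}.
\]
For $c_2$ small we have $\sqrt\eta\le V/4$ and $\log(1/\eta)\ge\frac12\log(e+1/\alpha)$. Since $\eta\ge c_2/L$, we can choose $\kappa_0$, depending on $c_2$, so that $\sqrt\eta\,\kappa\ge2$. Then $\ell=\lceil\sqrt\eta\,T\rceil$ satisfies $2n^2\le\ell\le2\sqrt\eta\,T\le T/2$.

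Let $p=\P(I(S^\eps)\ge\eta)$, and suppose that $p\le V/4$. As $\E[(S^\eps_t-S^\eps_0)^2]$ is non-decreasing in $t$,
\[
 \sum_{t\le T-\ell}v_t\le\E\Big[\frac1\ell\sum_{t=T-\ell}^{T-1}(S^\eps_t-S^\eps_0)^2\Big]
 \le\E\Big[\min\Big\{1,\frac{I(S^\eps)}{\sqrt\eta}\Big\}\Big]\le p+\sqrt\eta\le\frac V2 .
\]
Apply \eqref{eq:ent2} separately to the first $T-\ell$ and to the last $\ell$ steps. This gives
\[
 H(S^\eps)\le n^2\Big(V\log\kappa-\frac V4\log\frac1\eta+C\Big).
\]
By \eqref{eq:compare} and \eqref{eq:Hstar2}, for $c_2$ small,
\[
 \frac\eta2\ge\eps\big(H^*-H(S^\eps)\big)\ge\frac V8\,\alpha\log\frac1\eta\ge\frac V{16}\,\alpha\log\Big(e+\frac1\alpha\Big)\ge\frac{V\eta}{16c_2}.
\]
This is impossible if $c_2<V/8$. Hence $p>V/4$, and
\begin{equation}\label{eq:low2}
 \Ec\ge p_\eps(\phi)\ge\frac{V\eta}8=c\min\{1,\alpha\log(e+1/\alpha)\}.
\end{equation}

We can now conclude for $\kappa\ge\kappa_0$. If $\alpha<1/L$, then \eqref{eq:low1} gives $\Ec\ge c$, provided that $\kappa_0$ and $n$ are large. If $\alpha\ge1$, then \eqref{eq:low2} gives $\Ec\ge c$. If $1/L\le\alpha<1$, then \eqref{eq:low0} and \eqref{eq:low2} bound the first two terms of $\Gamma$ by $C\Ec$, and \eqref{eq:low1} then does the same for the third.

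\emph{Step 3: few time steps.} It remains to show that $\Ec\ge c$ when $\kappa<\kappa_0$. The late transport gives $p_0(\phi_{\rm jump})\le-V/2$. Moreover $\Lambda\le C\eps T\log(e+1/(\eps T))$. By Theorem \ref{thm:lp}, there is thus a constant $a_1>0$ such that $\eps T\le a_1$ implies $p_\eps(\phi_{\rm jump})\le-V/4$. So assume that $\eps T>a_1$.

Let $\delta\in(0,1)$, and consider any $S\in\cM$ with $\E[I(S)]=\sum_{t<T}(1-t/T)v_t\le\delta^2$. The steps $t\le(1-\delta)T$ carry variance at most $\delta$, and there are at most $\delta T$ other steps $t<T$. By the Cauchy--Schwarz inequality, $\sum_{t<T}\sqrt{v_t}\le2\sqrt{\delta T}$. Put $y=v_*n^2/\tau\ge v_*/\kappa_0$. Since $v\psi'(v)\le1/2$,
\[
 \psi(z)\le\psi(y/2)+\tfrac12\log^+(2z/y)\le\psi(y/2)+\sqrt{2z/y},\qquad z\ge0.
\]
Hence \eqref{eq:ent1} gives $H(S)\le C+\tau\psi(y/2)+CT\sqrt\delta$. By \eqref{eq:Hstar} we have $H^*\ge\tau\psi(y)$, and $\psi(y)-\psi(y/2)\ge y\psi'(y)/2\ge c$. We can therefore fix constants $\delta,c_3>0$ such that, for $T$ large,
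\[
 \E[I(S)]\le\delta^2\quad\Longrightarrow\quad H^*-H(S)\ge c_3T.
\]
Take $\phi=\phi^\eta_{\rm av}$ with $\eta=\min\{\delta^2/2,c_3a_1\}$. By \eqref{eq:compare}, $H^*-H(S^\eps)\le\eta/(2\eps)<c_3T$, so $\E[I(S^\eps)]>\delta^2$. As $I\le1$, it follows that $\P(I(S^\eps)\ge\eta)\ge\delta^2/2$. Thus $\Ec\ge p_\eps(\phi)\ge\eta\delta^2/4$, which finishes the proof.
\end{proof}

\subsection{Choice of the parameters}

Theorem \ref{thm:cont} identifies both the window of convergence and the best rate that can be achieved within it.

\begin{corollary}\label{cor:rate}
As $T,n\to\infty$, we have $\Ec\to0$ if and only if $\eps n^2\to0$ and $\eps n^2\log(T/n^2)\to\infty$. For all sufficiently large $T$,
\[
 \inf_{n,\eps}\Ec(T,n,\eps)\asymp\sqrt{\frac{\log\log T}{\log T}} .
\]
Consequently, for small $\delta>0$, the least $T$ for which some $n$ and $\eps$ give $\Ec\le\delta$ satisfies $\log T\asymp\delta^{-2}\log(1/\delta)$.
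\end{corollary}

\begin{proof}
The first assertion is read off from $\Gamma$. The second term of $\Gamma$ increases with $\alpha$ and the third decreases. At $\alpha=(L\log(e+L))^{-1/2}$ both are of order $\sqrt{\log(e+L)/L}$, so
\[
 \inf_\eps\Gamma\asymp\frac1n+\sqrt{\frac{\log(e+L)}{L}}.
\]
The square root decreases with $L$, and $L\le\log(e+T)$; this gives the lower bound. The upper bound follows on choosing $n\asymp\log T$. The last assertion follows by inverting the rate, bounded $T$ being excluded by \eqref{eq:low0}.
\end{proof}

\begin{remark}
In Corollary \ref{cor:rate}, one pair $(n,\eps)$ must serve all payoffs in $\cL$. The price of a particular payoff may converge faster, or outside the window.
\end{remark}

The method also recovers the law considered in \cite[Remark 5.5]{EKK}. Suppose that $\mu$ is a point mass. By Perkins' theorem \cite{Perkins,Hobson11}, among the continuous martingales with marginals $\mu$ and $\nu$ there is one whose maximum is smallest in stochastic order. Denote the law of this maximum by $\pi_{\rm P}$, and the $1$-Wasserstein distance by $\mathcal W_1$.

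\begin{corollary}\label{cor:perkins}
Let $\mu$ be a point mass and let $S^\eps$ solve \eqref{eq:reg} for $\phi=\sup_sx_s$. Then
\[
 \mathcal W_1\big(\operatorname{Law}(\max_tS^\eps_t),\pi_{\rm P}\big)\le C\Gamma .
\]
\end{corollary}

\begin{proof}
We may assume that $\Gamma$ is small. Couple $S^\eps$ with $M$ as in Lemma \ref{lem:interpolate}. By \eqref{eq:R}, their maxima differ by at most $C\Gamma$ in $L^1$. The maximum of $M$ dominates $\pi_{\rm P}$ stochastically, so its distance to $\pi_{\rm P}$ equals $\E[\phi(M)]-\pc(\phi)$. This is at most $C\Gamma$ by Theorem \ref{thm:cont}.
\end{proof}

\subsection{Penalising jumps explicitly}

The rate is slow because the single parameter $\eps$ must both suppress jumps and leave the continuous part undistorted. The two tasks can be separated by adding the cost $n(\Delta S_t)^2$ for each move with $|\Delta S_t|>1/n$. This cost involves only adjacent dates, so it preserves the structure exploited in \cite{EKK}.

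\begin{proposition}\label{prop:fix}
Let $T=n^6$, $\eps=n^{-4}$ and $\phi\in\cL$, and let $\hat S$ minimise $\E[\phi(S)]+nR(S)-\eps H(S)$ over $\cM$. Then $|\E[\phi(\hat S)]-\pc(\phi)|\le CT^{-1/6}$.
\end{proposition}

\begin{proof}
By \eqref{eq:ent3}, $\eps H^*\le C/n$. Comparing $\hat S$ with the martingales of Lemma \ref{lem:walk} for $\eta=n^{-2}$ gives $\E[\phi(\hat S)]+nR(\hat S)\le\pc(\phi)+C/n$. Lemma \ref{lem:interpolate} gives $\pc(\phi)\le\E[\phi(\hat S)]+C(1/n+R(\hat S)^{1/2})$. Together these imply $R(\hat S)^{1/2}\le C/n$, and the claim follows.
\end{proof}

\section{Summary and future work}

For two given marginals and a uniform grid, we have found the order of the worst-case error of entropic MOT relative to the linear programme and relative to the continuous-path problem. The two errors vanish in disjoint ranges of $\eps$, so the regularisation parameter decides whether the computed bound accounts for jumps. Our results concern the exact minimiser of the regularised problem and do not include the error from stopping the iterations. We have not treated prescribed intermediate marginals or several assets. It would also be of interest to identify the limit when $\eps n^2\to0$ and $\eps n^2\log(T/n^2)\to\theta\in(0,\infty)$. We expect, but have not proved, that it is a robust pricing problem with a charge of $\theta$ per unit of squared jump.

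\appendix
\section*{Appendix: Additional proofs}

We use the classical Skorokhod embedding of a discrete martingale. Every $S\in\cM$ can be realised as $S_t=B_{A_t}$, where $B$ is a Brownian motion with $B_0=S_0$, the times $0=A_0\le\dots\le A_T$ are stopping times, $\E[A_T]=V$, and $B$ stays in $[0,1]$ up to time $A_T$.

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Let $\xi$ be an integer-valued random variable. Enumerate $\mathbb Z^2$ as $z_0,z_1,\dots$ in order of non-decreasing Euclidean norm. Then $i+1\le(2|z_i|+1)^2$, and so $i\le8|z_i|^2$. The index of a pair of independent copies of $\xi$ therefore has mean at most $16\E[\xi^2]$. Among laws on $\{0,1,\dots\}$ with mean $v$, the geometric law has the largest entropy, namely $2\psi(v)$. Hence $H(\xi)\le\psi(16\E[\xi^2])$. Now \eqref{eq:ent1} follows from $H(S)\le H(S_0)+H(S_T)+\sum_{t<T}H(n\Delta S_t)$ and the concavity of $\psi$.

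For \eqref{eq:ent2}, put $k=\ell/n^2\ge2$. Define weights by $w(0)=1$, $w(\pm1)=1/k$ and $w(j)=k^{-j^2/2}$ for $|j|\ge2$. Their sum is at most $1+4/k$. By Gibbs' inequality,
\[
 H(\xi)\le\log\sum_jw(j)-\E[\log w(\xi)]\le\frac4k+\Big(\E[\xi^2]-\tfrac12\E[\xi^2;|\xi|\ge2]\Big)\log k .
\]
Apply this to $\xi=n\Delta S_t$ and sum over $t\in\mathcal K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
\emph{A bounded noise.} We first show that for every integer $m\ge1$ there is an integer-valued martingale $N_0=0,N_1,\dots,N_\tau$ such that
\begin{equation}\label{eq:noise}
 |N_t|\le m,\qquad H(N)\ge\tau\,\psi(cm^2/\tau).
\end{equation}
Put $z=e^{-6}m^2/\tau$. If $z<1$, let $N$ move by $\pm1$ with probability $p/2$ each, where $p=z/2$, and otherwise stay put, until it is absorbed at $\pm m$. The probability of absorption by time $\tau$ is at most $p\tau/m^2\le1/2$. By the chain rule and \eqref{eq:psi}, $H(N)\ge\frac\tau2p\log(2/p)\ge\tau\psi(p/8)$.

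If $z\ge1$, write $d_t=m-|N_t|$, and let $\Delta N_{t+1}$ be conditionally uniform on the integers of modulus at most $d_t/(2\sqrt\tau)$. There are at least $d_t/(2\sqrt\tau)$ such integers, and $d_t$ remains positive. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the expectation of $\log(m-N_t)+\log(m+N_t)$ decreases by at most $1/(2\tau)$ in each step. Hence $\E[\log d_t]\ge\log(m/2)-1/2$, and by \eqref{eq:psi},
\[
 H(N)\ge\tau\Big(\log\frac{m}{4\sqrt\tau}-\frac12\Big)\ge\tau\Big(\frac12\log z+1\Big)\ge\tau\psi(z).
\]
This proves \eqref{eq:noise}.

\emph{Making room for the noise.} Let $2\eta_0$ be smaller than the distance from $\operatorname{supp}\mu$ to $\{0,1\}$, and pick $\rho\in G_n\cap[\eta,2\eta]$. Embed $S$ in $B$ and toss an independent coin at time zero. With probability $\eta$ set $\sigma=0$, and otherwise let $\sigma$ be the exit time of $B$ from $(\rho,1-\rho)$. Then $Z_t=B_{A_t\wedge\sigma}$ is a martingale with values in $G_n\cap[\eta,1-\eta]$. A $[0,1]$-valued variable with mean $\rho$ or $1-\rho$ has variance at most $\rho$, so
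\[
 \E[S_T^2]-\E[Z_T^2]=\E[(S_T-Z_T)^2]\le\eta V+\rho\le3\eta .
\]
The potential of the law of $Z_T$ is at most $\eta u_\mu+(1-\eta)u_\nu$. By \eqref{eq:slack}, it is thus at most $u_\nu-c_0\eta^2/2$ on $[\eta/2,1-\eta/2]$.

Let $N$ be as in \eqref{eq:noise}, independent of everything else, with $m=\lfloor c_0n\eta^2/2\rfloor\ge1$. The variable $Z_T+N_\tau/n$ takes values in $[\eta/2,1-\eta/2]$. On this interval its potential is at most $u_\nu$, as $|N_\tau|/n\le c_0\eta^2/2$. Outside the interval its potential is the distance to the common mean, which is also at most $u_\nu$. Strassen's theorem gives a martingale kernel from its law to $\nu$. Define $S'_t=Z_t+N_t/n$ for $t<T$, and draw $S'_T$ from this kernel at $Z_T+N_\tau/n$.

Then $S'\in\cM$, and $S$ and $S'$ are martingales in a common filtration with $S_0'=S_0$. Given $Z$, the path $S'$ determines $N$. Hence $H(S')\ge H(N)\ge\Psi(c\eta^4)$. Finally, $\E[(S'_T-Z_T)^2]=\E[S_T^2]-\E[Z_T^2]\le3\eta$, so $\E[(S'_T-S_T)^2]\le12\eta$. Doob's inequality and the estimate $|[S']-[S]|\le[S'-S]^{1/2}[S'+S]^{1/2}$ give
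\[
 \E\Big[\max_t|S'_t-S_t|+\big|[S']-[S]\big|\Big]\le C\sqrt\eta,
\]
which proves the bound on the payoffs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interpolate}]
Embed $S$ in $B$. For $s=(t-1+y)/T$ with $t\in\{1,\dots,T\}$ and $y\in[0,1)$, set
\[
 M_s=B_{A_t\wedge(A_{t-1}+y/(1-y))},
\]
and let $M_1=S_T$. The time change is continuous, so $M$ is a continuous martingale with $[M]=A_T$. Put $W_t=\sup\{|B_u-S_{t-1}|:A_{t-1}\le u\le A_t\}$ and $W=\max_tW_t$. Then $\|M-S\|_\infty\le W$.

Doob's inequality, applied to the submartingale $(|B_u-S_{t-1}|-1/n)^+$ on $[A_{t-1},A_t]$, gives $\E[((W_t-1/n)^+)^2]\le4r_t$. Summing over $t$, we find
\[
 \E[W^2]^{1/2}\le1/n+2\sqrt{R(S)} .
\]
By It\^o's formula, $[S]-A_T=2\sum_t\int_{A_{t-1}}^{A_t}(B_u-S_{t-1})\,\mathrm dB_u$. The Burkholder--Davis--Gundy inequality therefore gives $\E|[S]-[M]|\le C\E[W\sqrt{A_T}]\le C\E[W^2]^{1/2}$, and the lemma follows.
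\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
\emph{Construction.} We sample $M$ at its successive crossings of the grid, a device used in robust pricing by Dolinsky and Soner \cite{DS}, and then randomise the dates of the moves. Let $\sigma_0=0$ and
\[
 \sigma_j=\inf\{s\ge\sigma_{j-1}:|M_s-M_{\sigma_{j-1}}|=1/n\}\wedge1 .
\]
Since $M_0,M_1\in G_n$, the martingale $(M_{\sigma_j})_j$ makes a finite number $K$ of moves of size $1/n$, and $M_{\sigma_j}=M_1$ for $j\ge K$. Its quadratic variation is $K/n^2$, so $\E[K]=vn^2$ and $\E[K^2]\le Cn^4$.

Put $y_j=\eta\kappa(1+j/n^2)^{-2}$ and $w_j=\lfloor y_j\rfloor$, so that $\sum_{j\ge1}w_j<\eta T$. Let $J$ be the last index with $w_J\ge1$. As $\eta\kappa\ge4$, we have $J\ge n^2\sqrt{\eta\kappa}/4$, and hence
\begin{equation}\label{eq:tail}
 \P(K\ge J)\le C/(\eta\kappa).
\end{equation}
Take independent variables $U_j$, uniform on $\{1,\dots,w_j\}$ and independent of $M$, and define
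\[
 t_j=\lfloor(1-\eta)T\sigma_{j-1}\rfloor+w_1+\dots+w_{j-1}+U_j,\qquad 1\le j\le J .
\]
Then $0<t_1<\dots<t_J<T$. Let $j(t)$ be the number of indices with $t_j\le t$, and set $S_t=M_{\sigma_{j(t)}}$ for $t<T$ and $S_T=M_1$.

Let $(\mathcal F_s)$ be the filtration of $M$, enlarged at time zero by all the $U_j$. The date $t_{j+1}$ is $\mathcal F_{\sigma_j}$-measurable. Hence the $j(t)$ are non-decreasing bounded stopping times of $(\mathcal F_{\sigma_j})_j$, and $S$ is a martingale by optional sampling. Only its last step can skip a grid point, and only on $\{K\ge J\}$. The bound on $R(S)$ thus follows from \eqref{eq:tail}.

\emph{Entropy.} Given $M$, the path $S$ determines $U_j$ for all $j\le K\wedge J$. We have $w_j\ge y_j/2$ for $j\le J$, and $\log(y_j/2)<0$ for $j>J$. Therefore
\[
 H(S)\ge\E\Big[\sum_{j\le K\wedge J}\log w_j\Big]\ge\E\Big[\sum_{j\le K}\log\frac{y_j}2\Big]
 \ge\E[K]\log\frac{\eta\kappa}{2}-\frac{2\E[K^2]}{n^2}\ge n^2\big(v\log(\eta\kappa)-C\big).
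\]

\emph{Payoffs.} We always have $|\phi(S)-\phi(M)|\le2+[S]+[M]$, which is bounded in $L^2$. By \eqref{eq:tail}, the event $\{K\ge J\}$ contributes at most $C(\eta\kappa)^{-1/2}$ to the expectation.

On $\{K<J\}$, let $\lambda$ be the piecewise linear map with $\lambda(0)=0$, $\lambda(1)=1$ and $\lambda(t_j/T)=\sigma_{j-1}$ for $1\le j\le K+1$. Then $\|\lambda-\mathrm{id}\|_\infty\le\eta+1/T\le2\eta$ and $\|S-M\circ\lambda\|_\infty\le2/n$. The map $\lambda$ is non-decreasing and so is a uniform limit of increasing homeomorphisms. As $M$ is continuous, $d(S,M)\le2\eta+2/n$. Moreover,
\[
 \int_0^1|S_{\lfloor Ts\rfloor}-M_s|\,\mathrm ds\le\frac2n+\int_0^1\sup_{|u-s|\le2\eta}|M_u-M_s|\,\mathrm ds .
\]
By Doob's inequality, the second moment of the supremum is at most a constant times the expected quadratic variation of $M$ over $[s-2\eta,s+2\eta]\cap[0,1]$. The latter integrates over $s$ to at most $4\eta v$, so the last integral has expectation at most $C\sqrt\eta$. Finally, $[S]=K/n^2$ on $\{K<J\}$, and
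\[
 \frac K{n^2}-[M]=2\sum_{j\ge1}\int_{\sigma_{j-1}}^{\sigma_j}(M_s-M_{\sigma_{j-1}})\,\mathrm dM_s
\]
has $L^2$-norm at most $2/n$. Adding these contributions proves the lemma.
\end{proof}

\end{document}
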